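\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\ccN{\mathcal{N}}
\def\ccV{\mathcal{V}}
\def\ccE{\mathcal{E}}
\def\ccP{\mathcal{P}}
\def\Tf{T_{\rm frac}}
\def\Ti{T_{\rm int}}
\DeclareMathOperator{\TV}{TV}

\title{Routing indivisible agents via dynamic flows:\\ the sharp integrality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how much is lost when a dynamic multi-commodity flow has to be carried out by indivisible agents, such as vehicles or packets, that may wait at the vertices. Let $B$ be the smallest product of capacity and transit time of an edge. We show that every fractional flow with time horizon $T$ can be turned into an integral flow that respects all capacities, costs no more, and has horizon at most $(1+O(B^{-2/3}))T+1$. The implied constant does not depend on the network, the horizon, or the number of commodities. The order $B^{-2/3}$ is optimal: for every $B$ there are instances with arbitrarily long horizons in which a factor $1+\Omega(B^{-2/3})$ is lost, and it is NP-hard to approximate the shortest integral horizon within such a factor. The upper bound applies the recent solution of the Koml\'os problem to a hierarchy of random delays. The lower bound rests on an inequality of Kashin type for vectors that change while they are being measured.
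\end{abstract}

\noindent{\it Key words:} Dynamic network flow; Multi-commodity network flow; Integrality gap; Vector balancing; Traffic routing; Packet routing

\section{Introduction.}

Road traffic, evacuating crowds and data packets all consist of indivisible agents. Their movement is nevertheless often planned as if they formed a fluid, since this leads to a linear program, the dynamic multi-commodity flow problem \cite{FF58,FS07}. Haasler, Ringh, Chen and Karlsson \cite{HRCK} recast this program as a graph-structured multi-marginal optimal transport problem. This lets them solve large instances, with the coordinated routing of cars as the guiding application. A solution gives, for each commodity, a distribution over trajectories that respects the capacities on average. Each car, however, needs one trajectory, and a road has to accommodate the cars that actually arrive. It is therefore a basic question how closely the computed optimum can be realized.

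Existing answers are of two kinds. The first kind is nearly lossless, but depends on the size of the instance. Sampling the trajectories independently \cite{RT87} in a network with $n$ edges of capacity $B$ and horizon $T$ calls for a relative safety margin of order $\sqrt{\log(nT)/B}$. Rounding by linear algebra \cite{KLRTVV} exceeds the capacities by an amount proportional to the length of the paths. Fluid relaxations are also asymptotically exact when the number of agents tends to infinity in a fixed network \cite{BG99}.

The second kind is independent of the size, but loses a constant factor. Leighton, Maggs and Rao \cite{LMR} showed that packets with given paths can be scheduled in time proportional to congestion plus dilation. Srinivasan and Teo \cite{ST01} extended this to a constant-factor approximation that also selects the paths. Peis and Wiese \cite{PW11} obtained smaller constants for larger capacities and transit times. Bounds of this type cannot give a ratio close to one, since congestion plus dilation may itself be about twice the optimal horizon. On the negative side, packet routing is APX-hard \cite{PSW09}, and the optimum can exceed congestion plus dilation by a constant factor \cite{Rot13}.

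In this paper we show that the loss is governed by one local parameter, and we find its exact order. Let $B$ be the smallest number of agents that an edge holds when it is used at capacity. Then the worst ratio between the integral and the fractional optimal horizon, for long horizons, is
\[
1+\Theta(B^{-2/3}).
\]
The upper bound holds for arbitrary integer transit times, with no violation of capacities and no increase in cost. The lower bound comes with a matching NP-hardness result. In particular, the loss is of smaller order than the relative fluctuation $B^{-1/2}$ that independent sampling already produces on a single edge. To our knowledge, this is the first bound that tends to one with $B$ uniformly over all networks and horizons.

The exponent has a simple interpretation when the transit times equal one. An agent that may wait once every $1/\epsilon$ edges can time each stretch of $1/\epsilon$ edges separately. Decisions that affect $1/\epsilon$ constraints each can be balanced up to an error of order $\epsilon^{-1/2}$. Slowing the flow down by a factor $1+\epsilon$ frees about $\epsilon B$ units of capacity, and the two quantities agree for $\epsilon=B^{-2/3}$.

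Our proofs build on several earlier ideas. Random delays on many time scales go back to \cite{LMR}, and we follow Rothvo\ss\ \cite{Rot13} in starting from a random schedule that is feasible in expectation and fixing one scale at a time. In place of the local lemma we use the theorem of Guo, Fang and Lu \cite{GFL1} that settled the Koml\'os conjecture. That theorem was recently used to shift blocks of operations in flow shop scheduling \cite{FlowShop}. Trading time for capacity is a standard device for dynamic flows \cite{FS07}. In the lower bound, we limit the total waiting time by saturated edges at both ends of the network, as in \cite{Rot13}. We also amplify a gap problem by a sign matrix, as Charikar, Newman and Nikolov \cite{CNN11} did for discrepancy. The main new ingredients are a system of delays that adapts to the transit times along each path without changing the law of the delay, and an amplification that cannot be evaded by waiting.

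Section~\ref{sec:background} fixes the model and recalls the vector balancing theorem. Section~\ref{sec:results} states the main results. The upper bounds are proved in Section~\ref{sec:rounding}, and the lower bounds in Section~\ref{sec:lower}.

\section{Background.}\label{sec:background}

We begin with some notation. We write $|I|$ for the length of an interval $I$, and $\{s\}=s-\lfloor s\rfloor$ for the fractional part of $s$. For $x>0$ let $\theta(x)=\min(x,1/x)$. Summing two geometric series gives, for all $x,p>0$,
\begin{equation}\label{eq:geom}
\sum_{i\in\ZZ}\theta(2^ix)^p\le \frac{2}{1-2^{-p}}.
\end{equation}
The right-hand side is less than $7$, $13$ and $25$ for $p=1/2$, $1/4$ and $1/8$, respectively.

\subsection{Dynamic multi-commodity flows.}

Let $\ccN=(\ccV,\ccE)$ be a directed network, possibly with parallel edges. Each edge $e$ has a transit time $\tau_e$ and a capacity $d_e$, both positive integers. The capacity bounds the number of agents that enter the edge in one time step. Thus the edge holds $d_e\tau_e$ agents when it is used at capacity, and we set
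\[
B=\min_{e\in\ccE}d_e\tau_e .
\]
There are $L$ commodities. Commodity $\ell$ consists of $r_\ell$ agents with a common origin and a common destination. Each of them pays $c_e^\ell\in[0,\infty]$ for using edge $e$, where an infinite cost means that the edge is closed to the commodity. Waiting at vertices is free and unrestricted.

A \emph{trajectory} of commodity $\ell$ is a simple path $(e_1,\dots,e_k)$ of finite cost from its origin to its destination, together with entry times that satisfy
\[
t_1\ge0,\qquad t_{i+1}\ge t_i+\tau_{e_i},\quad\text{for } i=1,\dots,k-1 .
\]
Its cost is $\sum_i c_{e_i}^\ell$, and it has \emph{horizon} $T$ if $t_k+\tau_{e_k}\le T$. Let $\ccP_T^\ell$ be the set of such trajectories with integer entry times. A \emph{flow} with horizon $T$ is a family of numbers $x_p^\ell\ge0$, $p\in\ccP_T^\ell$, such that
\begin{equation}\label{eq:flow}
\begin{aligned}
&\sum_{p\in\ccP_T^\ell}x_p^\ell=r_\ell, &&\text{for }\ell=1,\dots,L,\\
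&\sum_{\ell=1}^L\ \sum_{p\text{ enters }e\text{ at time }t}x_p^\ell\le d_e, &&\text{for }e\in\ccE,\ t\in\ZZ .
\end{aligned}
\end{equation}
Its cost is the sum of the costs of the trajectories, weighted by $x^\ell_p$. The flow is \emph{integral} if all $x_p^\ell$ are integers, that is, if it assigns one trajectory to each agent. We write $\Tf$ and $\Ti$ for the shortest horizon of a flow and of an integral flow. Clearly $\Tf\le\Ti$.

\begin{remark}
For $\tau_e=1$, this is the arc-chain model of \cite{HRCK} with storage in the vertices, and $x$ is its transport tensor. Allowing walks instead of simple paths changes nothing, since replacing a cycle by waiting increases neither loads nor costs. A commodity with several origins and one destination, as in the traffic example of \cite{HRCK}, is covered by splitting it according to the origin. We do not treat commodities that have both several origins and several destinations.
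\end{remark}

\subsection{Vector balancing.}

The following theorem is due to Guo, Fang and Lu \cite[Theorem 1.1]{GFL1}. Karingula and Lovett \cite{KL26} gave an elementary proof with the constant $36$, which would serve equally well.

\begin{theorem}[\cite{GFL1}]\label{thm:komlos}
For any $v_1,\dots,v_n\in\RR^m$ with $\|v_i\|_2\le1$, there are signs $\xi_i\in\{-1,1\}$ such that $\|\sum_i\xi_iv_i\|_\infty<3\sqrt{2\pi}<8$.
\end{theorem}

The bound $8$ also holds for finitely many vectors in the sequence space $\ell_2$. Indeed, one may apply the theorem to the first $m$ coordinates and take a choice of signs that occurs for infinitely many $m$. In finite dimension, signs that achieve some absolute constant can be found in polynomial time in the unit-cost real-RAM model \cite{GFL2}.

\section{Integral flows via fractional flows.}\label{sec:results}

Our first result says that every flow can be realized by indivisible agents with a small delay.

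\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every flow with horizon $T$, there is an integral flow of no larger cost with horizon at most
\[
\big(1+CB^{-2/3}\big)T+1 .
\]
\end{theorem}

Proposition~\ref{prp:alg} below gives an algorithmic version. The next theorem shows that the order of the delay cannot be improved, either by a better rounding or, unless P${}={}$NP, by any other efficient method.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all positive integers $B$ and $T_0$, there is an integer $T\ge T_0$ for which the following holds among instances with unit transit times and smallest capacity $B$.
\begin{enumerate}
\item There is an instance with $\Tf=T$ and $\Ti\ge(1+cB^{-2/3})T$.
\item It is NP-hard to distinguish instances with $\Ti=T$ from instances with $\Ti\ge(1+cB^{-2/3})T$.
\end{enumerate}
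In these instances each commodity has only one path of finite cost.
\end{theorem}

Since $T_0$ is arbitrary, the loss in Theorem~\ref{thm:lower} cannot be absorbed by an additive constant. If a few agents too many on an edge can be tolerated, then no assumption on the capacities is needed, and the trade-off is again sharp.

\begin{theorem}\label{thm:overflow}
Consider networks with unit transit times and arbitrary real capacities $d_e>0$, and let $0<\epsilon\le1$. There are absolute constants $C',c'>0$ such that the following holds.
\begin{enumerate}
\item For every flow with horizon $T$, there is an integral flow of no larger cost, with horizon at most $(1+\epsilon)(T+1)$, for the capacities $d_e+C'/\sqrt\epsilon$.
\item If the first statement holds with $C'/\sqrt\epsilon$ replaced by a number $\Delta\ge1$, then $\Delta\ge c'/\sqrt\epsilon$.
\end{enumerate}
\end{theorem}

\section{The rounding method.}\label{sec:rounding}

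In this section we prove a rounding theorem in continuous time and deduce the upper bounds from it. We first prepare two tools.

\subsection{Selecting outcomes of random vectors.}

The first tool combines Theorem~\ref{thm:komlos} with repeated halving, in the manner of Lov\'asz, Spencer and Vesztergombi \cite{LSV86}.

\begin{lemma}\label{lem:select}
For $a=1,\dots,n$, let $(X_a,g_a)$ be a random pair, where $X_a\in\ell_2$ satisfies $\|X_a\|_2\le1$ and $g_a$ is a bounded real random variable. Then one can select an outcome $(\hat X_a,\hat g_a)$ of each pair such that
\[
\Big\|\sum_a(\hat X_a-\EE X_a)\Big\|_\infty\le17,\qquad \sum_a\hat g_a\le\sum_a\EE g_a .
\]
\end{lemma}

\begin{proof}
Let $M$ be a power of two. Draw $M$ samples of each pair, all independently, and let $\bar X_a$ and $\bar g_a$ be the sample means. Then
\begin{equation}\label{eq:sample}
\EE\Big\|\sum_a(\bar X_a-\EE X_a)\Big\|_2^2\le n/M .
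\end{equation}
By the central limit theorem, the probability that $\sum_a\bar g_a\le\sum_a\EE g_a$ tends to $1/2$ as $M\to\infty$, unless the variance vanishes, in which case it equals $1$. For large $M$ we can thus fix samples for which this inequality holds and the norm in \eqref{eq:sample} is at most $1$.

Suppose that $2^i$ samples remain for each $a$, where $i\ge1$. For each $a$, arrange them in couples $(X,X')$, and keep one sample from each couple. This changes $\sum_a\bar X_a$ by $2^{1-i}\sum\pm(X-X')/2$, where the sum runs over all couples and the signs record the choices. By Theorem~\ref{thm:komlos}, there are signs for which the change has maximum norm at most $8\cdot2^{1-i}$. Reversing all signs preserves this bound and negates the change in $\sum_a\bar g_a$, so we may assume that this sum does not increase. We repeat this until one sample remains for each $a$. The total error is at most $1+8\sum_{i\ge1}2^{1-i}=17$.
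\end{proof}

\subsection{Measuring the load on an edge.}

The second tool encodes the load on an edge, over all time intervals at once, as a vector of weighted Haar coefficients. For a dyadic interval $Q=[2^ik,2^i(k+1))$, where $i,k\in\ZZ$, let $\psi_Q$ equal $1$ on the left half of $Q$, $-1$ on the right half, and $0$ elsewhere. The functions $\psi_Q/\sqrt{|Q|}$ form an orthonormal basis of $L^2(\RR)$. Let
\[
\omega(x)=\begin{cases}x^{-1/8},&\text{if }0<x\le1,\\ x^{-7/8},&\text{if }x\ge1.\end{cases}
\]
For an edge $e$ and a signed measure $\nu$ on $\RR$ with a square-integrable density, define the vector $\Phi_e\nu$ by
\[
(\Phi_e\nu)_Q=\omega(|Q|/\tau_e)\int\psi_Q\,d\nu .
\]

\begin{lemma}\label{lem:haar}
The linear map $\Phi_e$ has the following properties.
\begin{enumerate}
\item For every interval $I$ with $|I|\le\tau_e$, we have $|\nu(I)|\le50\|\Phi_e\nu\|_\infty$.
\item If $\nu$ is the uniform probability measure on an interval of length $\rho\tau_e$, then $\|\Phi_e\nu\|_2\le6\,\omega(\rho)$.
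\end{enumerate}
\end{lemma}

\begin{proof}
The integral of $\psi_Q$ over an interval vanishes unless $Q$ contains an endpoint of that interval in its interior. For each dyadic length there are at most two such $Q$. Below, $x=|Q|/\tau_e$ runs over the normalized dyadic lengths.

In the first part, $|\int_I\psi_Q|\le\min(|Q|,\tau_e)$. Parseval's identity and \eqref{eq:geom} give
\[
|\nu(I)|\le2\|\Phi_e\nu\|_\infty\sum_x\frac{\min(1,1/x)}{\omega(x)}
=2\|\Phi_e\nu\|_\infty\sum_x\theta(x)^{1/8}\le50\|\Phi_e\nu\|_\infty .
\]
In the second part, $|\int\psi_Q\,d\nu|\le\min(1,x/\rho)$. Moreover, $\omega(x)\le\omega(\rho)(\rho/x)^{7/8}$ for $x\le\rho$, and $\omega(x)\le\omega(\rho)(\rho/x)^{1/8}$ for $x\ge\rho$. Hence
\begin{equation}\label{eq:decay}
|(\Phi_e\nu)_Q|\le\omega(\rho)\,\theta(x/\rho)^{1/8},
\end{equation}
and \eqref{eq:geom} yields $\|\Phi_e\nu\|_2^2\le26\,\omega(\rho)^2$.
\end{proof}

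\subsection{Rounding in continuous time.}

In this subsection entry times, transit times and capacities may be real numbers. A \emph{continuous flow} with horizon $H$ assigns to each agent a random trajectory with horizon $H$, such that the expected number of agents entering an edge $e$ during an interval $I$ is at most $d_e|I|$. Its cost is the expected total cost.

A flow \eqref{eq:flow} with horizon $T$ gives a continuous flow with horizon $T+1$ and the same cost. To see this, let each agent of commodity $\ell$ draw trajectory $p$ with probability $x_p^\ell/r_\ell$, and add one uniform random number in $[0,1)$ to all of its entry times.

\begin{theorem}\label{thm:round}
There is an absolute constant $C_1$ with the following property. Consider a continuous flow with horizon $H$, and let $0<\delta\le1/8$. Then one can choose for each agent a trajectory, with edges $e_1,\dots,e_k$ and entry times $y_1,\dots,y_k$, such that the total cost is at most that of the flow and the following holds.
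\begin{enumerate}
\item Each agent has time to spare after each edge:
\begin{equation}\label{eq:spare}
y_{i+1}\ge y_i+(1+\delta)\tau_{e_i},\qquad y_k+(1+\delta)\tau_{e_k}\le(1+10\delta)H .
\end{equation}
\item The number $N_e(I)$ of agents that enter an edge $e$ during a closed interval $I$ satisfies
\begin{equation}\label{eq:count}
N_e(I)\le\frac{d_e\,(|I|+\delta\tau_e/2)}{1+8\delta}+\frac{C_1}{\sqrt\delta}\Big(1+\frac{|I|}{\tau_e}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Edges with $\tau_e>H$ are never used, and we delete them. For each \emph{level} $j=0,1,2,\dots$ and each edge $e$, define
\[
W_j=2^{-j}\delta H,\qquad \rho_{j,e}=\frac{W_j}{\tau_e},\qquad
\alpha_{j,e}=\frac{\delta\,\theta(\rho_{j,e})^{1/2}}{\rho_{j,e}} .
\]
We call $e$ \emph{active} at level $j$ if $\rho_{j,e}\ge\delta^2$. Since $\rho_{0,e}\ge\delta$, the edge is active exactly at the levels $0,\dots,j(e)$ for some $j(e)\ge0$. Let $J=\max_ej(e)$. Checking the cases $\rho_{j,e}\le1$ and $\rho_{j,e}\ge1$ separately, we find
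\begin{equation}\label{eq:alpha}
\alpha_{j,e}\le1\ \text{ for }j\le j(e),\qquad
\frac{\omega(\rho_{j,e})}{\sqrt{\alpha_{j,e}}}=\frac{\theta(\rho_{j,e})^{1/8}}{\sqrt\delta}.
\end{equation}
Moreover, $W_j\alpha_{j,e}=\delta\tau_e\theta(\rho_{j,e})^{1/2}$, and so by \eqref{eq:geom}
\begin{equation}\label{eq:budget}
\alpha_{0,e}\le\frac{\tau_e}{H},\qquad \sum_{j\ge1}W_j\alpha_{j,e}\le7\delta\tau_e .
\end{equation}

\emph{Step 1: The delays.} A \emph{plan} for an agent consists of a trajectory $(e_i,t_i)_{i=1}^k$ drawn from the flow, and of phases $U_1,\dots,U_J$ that are uniform on $[0,1)$ and independent of each other and of the trajectory. Given a plan, let
\[
s_{j,i}=U_j+\sum_{i'<i}\alpha_{j,e_{i'}},\qquad\text{for }j=1,\dots,J,\quad i=1,\dots,k .
\]
The indices $i$ with a common value $m=\lfloor s_{j,i}\rfloor$ form a \emph{block} of level $j$. Each block has a bit $b_{j,m}\in\{0,1\}$. We define the new entry times by
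\begin{equation}\label{eq:y}
y_i=(1+8\delta)t_i+\sum_{j=1}^JW_j\big(1-\{s_{j,i}\}+b_{j,\lfloor s_{j,i}\rfloor}\big).
\end{equation}

These times are nonnegative and satisfy \eqref{eq:spare} for all plans and bits. Indeed, the expression in parentheses in the sum equals $1-s_{j,i}+(m+b_{j,m})$ with $m=\lfloor s_{j,i}\rfloor$, and $m+b_{j,m}$ is nondecreasing in $m$. By \eqref{eq:budget},
\[
y_{i+1}-y_i\ge(1+8\delta)\tau_{e_i}-\sum_{j=1}^JW_j\alpha_{j,e_i}\ge(1+\delta)\tau_{e_i}.
\]
The sum in \eqref{eq:y} is at most $2\delta H$, which gives the second inequality in \eqref{eq:spare}.

\emph{Step 2: The smoothed loads.} For $j=0,\dots,J$, let $y_i^{(j)}$ be given by \eqref{eq:y} with all bits of levels greater than $j$ set to zero. Then
\begin{equation}\label{eq:window}
y_i\in\big[y_i^{(j)},\,y_i^{(j)}+W_j\big].
\end{equation}
Let $\mu_i^{(j)}$ be the uniform probability measure on this interval. Let $\nu_e^{(j)}$ be the sum of these measures over all agents and indices with $e_i=e$. The measure $\nu_e^{(0)}$ depends only on the plans, and we denote its expectation by $\nu_e^{(-1)}$.

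Given the trajectory and the index $i$, the numbers $\{s_{1,i}\},\dots,\{s_{J,i}\}$ are independent and uniform on $[0,1)$. Hence the conditional law of $y_i^{(0)}-(1+8\delta)t_i$ is the same for all agents, trajectories and indices. It follows that $\nu_e^{(-1)}$ is obtained from the expected distribution of entries into $e$ by dilating time by $1+8\delta$ and convolving with a probability measure. Therefore
\begin{equation}\label{eq:mean}
\nu_e^{(-1)}(I)\le\frac{d_e|I|}{1+8\delta}\qquad\text{for every interval }I .
\end{equation}
Now let $j\ge1$, and fix the plans and the bits of levels less than $j$. If the bits of level $j$ are fair coin flips, then $\mu_i^{(j)}$ is uniform on a random half of the support of $\mu_i^{(j-1)}$. Hence the expectation of $\nu_e^{(j)}$ is $\nu_e^{(j-1)}$.

\emph{Step 3: Fixing one level at a time.} We fix first the plans, and then the bits of levels $1,\dots,J$ in this order. At level $0$ we regard the whole path of an agent as one block, whose randomness is the plan. At a level $j\ge1$, the randomness of a block is its bit.

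To each block of level $j$ we associate a random vector with one component in $\ell_2$ for each edge that is active at level $j$. If $e=e_i$ for an index $i$ in the block, then the component for $e$ is
\[
\frac{\sqrt{\alpha_{j,e}}}{\omega(\rho_{j,e})}\,\Phi_e\mu_i^{(j)},
\]
and otherwise it is zero. A path does not repeat edges. By Lemma~\ref{lem:haar}, the squared norm of the vector is thus at most $36\sum\alpha_{j,e_i}$, where the sum runs over the active edges of the block.

For $j=0$, this sum is at most $1$ by \eqref{eq:budget}. For $j\ge1$, the terms of all indices of the block except the last add up to less than $1$, since $\lfloor s_{j,i}\rfloor$ is constant on the block. The last index, if its edge is active, contributes at most $1$ by \eqref{eq:alpha}. So every vector has norm at most $\sqrt{72}<9$.

We apply Lemma~\ref{lem:select} to these vectors divided by $9$. At level $0$ we let $g_a$ be the cost of the path of agent $a$, and at the other levels we let $g_a=0$. The paths are fixed at level $0$, so the total cost is at most that of the flow. By Step 2 and \eqref{eq:alpha}, the selected outcomes satisfy
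\[
\big\|\Phi_e\big(\nu_e^{(j)}-\nu_e^{(j-1)}\big)\big\|_\infty\le\frac{9\cdot17}{\sqrt\delta}\,\theta(\rho_{j,e})^{1/8},\qquad\text{for }j=0,\dots,j(e).
\]
Summing over $j$ with \eqref{eq:geom}, and using Lemma~\ref{lem:haar}, we obtain an absolute constant $C_0$ such that
\begin{equation}\label{eq:error}
\big|\nu_e^{(j(e))}(I)-\nu_e^{(-1)}(I)\big|\le C_0/\sqrt\delta\qquad\text{whenever }|I|\le\tau_e .
\end{equation}

\emph{Step 4: Counting the agents.} Let $I$ be a closed interval, and extend it by $W_{j(e)}$ on both sides to an interval $I^+$. Since $W_{j(e)}<2\delta^2\tau_e$ and $\delta\le1/8$, we have $|I^+|\le|I|+\delta\tau_e/2$. If $y_i\in I$, then the interval \eqref{eq:window} for $j=j(e)$ lies in $I^+$. Hence $N_e(I)\le\nu_e^{(j(e))}(I^+)$. We divide $I^+$ into at most $2+|I|/\tau_e$ intervals of length at most $\tau_e$, and apply \eqref{eq:mean} and \eqref{eq:error}. This gives \eqref{eq:count} with $C_1=2C_0$.
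\end{proof}

\subsection{Restoring the capacity constraints.}

The spare time in \eqref{eq:spare} allows for a short queue in front of each edge, and this queue absorbs the remaining excess.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We pass to a continuous flow with horizon $H=T+1$. We first construct trajectories with real entry times, such that any two entries into an edge $e$ are at least $1/d_e$ apart.

Let $B_0=2C_1\cdot8^{3/2}$, and assume first that $B\ge B_0$. We apply Theorem~\ref{thm:round} with $\delta=(2C_1/B)^{2/3}\le1/8$. Then $C_1/\sqrt\delta=\delta B/2\le\delta d_e\tau_e/2$. Since $1/(1+8\delta)\le1-4\delta$, the bound \eqref{eq:count} implies
\begin{equation}\label{eq:bucket}
N_e(I)\le d_e|I|+\delta d_e\tau_e .
\end{equation}
Let $y_{(1)}\le y_{(2)}\le\cdots$ be the entry times into $e$, and replace them by
\[
\hat y_{(l)}=\max_{i\le l}\big(y_{(i)}+(l-i)/d_e\big).
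\]
Consecutive new times differ by at least $1/d_e$. Applying \eqref{eq:bucket} to $[y_{(i)},y_{(l)}]$ shows that $y_{(l)}\le\hat y_{(l)}\le y_{(l)}+\delta\tau_e$. By \eqref{eq:spare}, after this change on all edges each agent still has a trajectory, with horizon $(1+10\delta)H$.

If $B<B_0$, we apply the previous case to the capacities $(B_0/B)d_e$, which gives horizon at most $3H$. We then multiply all entry times by $B_0/B$. The entries into $e$ are now at least $1/d_e$ apart, and the horizon is at most $3B_0H/B$.

In both cases the horizon is at most $(1+C_2B^{-2/3})H$ for an absolute constant $C_2$. Finally, we round all entry times down. Since the transit times are integers, the results are trajectories. Since $d_e$ is an integer, at most $d_e$ entries into $e$ lie in an interval $[t,t+1)$. We have thus obtained an integral flow. Its paths are those given by Theorem~\ref{thm:round}, and its horizon is at most $(1+2C_2B^{-2/3})T+1$.
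\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overflow}, first part]
Apply Theorem~\ref{thm:round} with $H=T+1$ and $\delta=\epsilon/10$, and round the entry times down. By \eqref{eq:count} with $|I|=\tau_e=1$, at most $d_e+2C_1/\sqrt\delta$ agents enter $e$ in each time step.
\end{proof}

\subsection{Computing the integral flow.}

The construction uses the flow only by sampling trajectories from it. This can be done efficiently for a flow on the time-expanded network, and also for the factorized tensors of \cite{HRCK}. We work with unit-cost real arithmetic, including square roots and uniform random numbers.

\begin{proposition}\label{prp:alg}
Let a flow with horizon $T$ be given on the time-expanded network, and let $0<\eta\le1$. An integral flow with horizon $(1+O(B^{-2/3}))T+1$, and with at most $1+\eta$ times the cost, can be found in expected time polynomial in the input size, $T$, the number of agents, and $1/\eta$.
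\end{proposition}

\begin{proof}
There are $J+1=O(\log(H/\delta))$ levels. Each has at most $n=|\ccV|\sum_\ell r_\ell$ blocks. In the vectors of level $j$, we set to zero all coordinates with $\theta(|Q|/W_j)^{1/8}<1/n$. This leaves $O(\log n)$ nonzero coordinates for each edge of a block. By \eqref{eq:decay} and \eqref{eq:alpha}, it changes each coordinate of each vector by at most $1/n$. Hence it changes each coordinate of the sum of the centered vectors by at most $2$.

In Lemma~\ref{lem:select}, we take $M$ to be the first power of two above $4n(J+1)/\eta$, and we find the signs by the algorithm of \cite{GFL2}. These changes affect only the absolute constants, provided that the norm in \eqref{eq:sample} is at most $1$ at every level. By Markov's inequality, this fails with probability at most $\eta/4$. Again by Markov's inequality, the sampled mean cost at level $0$ is at most $1+\eta$ times the cost of the flow with probability at least $\eta/(1+\eta)\ge\eta/2$. Thus a run succeeds with probability at least $\eta/4$. The output can be checked directly, and we repeat until it is as claimed.
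\end{proof}

\section{A matching lower bound.}\label{sec:lower}

In this section we construct a network that repeatedly tests whether the agents travelling together form an integer solution of a linear system. Agents may wait, so the vector under test can change from one test to the next. We first find tests that remain effective under such changes.

\subsection{Testing a vector that varies in time.}

For a sequence $z=(z_1,\dots,z_w)$ of vectors, let $\TV(z)=\sum_{u=1}^{w-1}\|z_{u+1}-z_u\|_1$. For constant sequences, the next lemma follows from the known versions of Kashin's theorem \cite{Kas77} for sign matrices.

\begin{lemma}\label{lem:test}
There is an absolute constant $\kappa$ with the following property. For every integer $q\ge1$, there are $w\le\kappa q$ vectors $h_1,\dots,h_w\in\{-1,1\}^q$ such that all $z_1,\dots,z_w\in\RR^q$ satisfy
\[
\|z_1\|_1\le\frac{2}{\sqrt q}\sum_{u=1}^w|\langle h_u,z_u\rangle|+2\TV(z).
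\]
\end{lemma}

\begin{proof}
Let $w\ge q$ be a power of two, to be chosen below, and let the entries $h_{u,r}$ be independent uniform signs. Define the norm
\[
\|z\|_*=\sqrt{q/w}\,\sum_u\|z_u\|_2+\sqrt w\,\TV(z).
\]
We first show that there is an absolute constant $K\ge1$ with
\begin{equation}\label{eq:width}
\EE\sup_{\|z\|_*\le1}\Big|\sum_u\langle h_u,z_u\rangle\Big|\le K .
\end{equation}

Fix a coordinate $r$. For a power of two $l\le w$, divide $\{1,\dots,w\}$ into consecutive segments of length $l$. Call $l$ \emph{good} if, in every segment, all initial partial sums of $h_{u,r}$ have absolute value at most $\sqrt w$. The length $1$ is good, and we let $l_r$ be the largest good length. If $l_r=2^{-i}w$ with $i\ge1$, then $2^{1-i}w$ is not good. By the maximal form of Hoeffding's inequality and a union bound over $2^{i-1}$ segments, this has probability at most $2^i\exp(-2^{i-2})$. Hence
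\[
\EE(w/l_r)^2\le K_0^2:=1+\sum_{i\ge1}8^i\exp(-2^{i-2})<\infty .
\]

Let $a_{u,r}$ be the mean of $h_{\cdot,r}$ over the segment of length $l_r$ that contains $u$. Then $|a_{u,r}|\le\sqrt w/l_r$, and so
\[
\EE\max_u\|a_u\|_2\le\Big(\sum_r\EE\,\frac{w}{l_r^2}\Big)^{1/2}\le K_0\sqrt{q/w}.
\]
The partial sums of $h_{u,r}-a_{u,r}$ over $u$ have absolute value at most $2\sqrt w$, and they vanish at the end of each segment. Summation by parts therefore gives
\[
\Big|\sum_u\langle h_u,z_u\rangle\Big|\le\max_u\|a_u\|_2\sum_u\|z_u\|_2+2\sqrt w\,\TV(z).
\]
This proves \eqref{eq:width} with $K=K_0+2$.

Let $\xi_1,\dots,\xi_w$ be further independent uniform signs. By symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT91}, with all suprema over $\|z\|_*\le1$,
\[
\begin{aligned}
\EE\sup\sum_u\big(\EE|\langle h_u,z_u\rangle|-|\langle h_u,z_u\rangle|\big)
&\le2\,\EE\sup\Big|\sum_u\xi_u|\langle h_u,z_u\rangle|\Big|\\
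&\le4\,\EE\sup\Big|\sum_u\xi_u\langle h_u,z_u\rangle\Big|\le4K .
\end{aligned}
\]
Khintchine's inequality \cite{Sza76} gives $\EE|\langle h_u,z_u\rangle|\ge\|z_u\|_2/\sqrt2$. By homogeneity, there is thus a choice of $h_1,\dots,h_w$ such that
\[
\sum_u|\langle h_u,z_u\rangle|\ge\frac1{\sqrt2}\sum_u\|z_u\|_2-4K\|z\|_*\qquad\text{for all }z .
\]
Choose $w$ with $400K^2q\le w<800K^2q$. Then $4K\sqrt{q/w}\le1/5$, and since $1/\sqrt2-1/5>1/2$,
\[
\sum_u\|z_u\|_2\le2\sum_u|\langle h_u,z_u\rangle|+8K\sqrt w\,\TV(z).
\]
Finally, $\|z_1\|_1\le\sqrt q\,\|z_u\|_2+\TV(z)$ for every $u$. We average this over $u$ and insert the last inequality. The lemma follows, since $\sqrt q/w\le1/\sqrt q$ and $8K\sqrt{q/w}+1\le2$.
\end{proof}

\subsection{The linear system.}

We use the following consequence of the PCP theorem \cite{Pet94,FHKS}. There is a constant $\gamma>0$ such that it is NP-hard to distinguish $3$-colourable graphs of maximum degree at most five from such graphs in which every $3$-colouring leaves at least a fraction $\gamma$ of the edges monochromatic. We call graphs of the second type \emph{far from colourable}. We may assume that there are no isolated vertices and that $\gamma\le1/6$. Then the complete graph $K_4$ is far from colourable.

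Fix $B$ and a graph of one of the two types. Let $G=(V,E)$ consist of $B$ disjoint copies of it, so that $G$ has the same type. We introduce \emph{items} $(v,a)$ and $(f,a)$, for $v\in V$, $f\in E$ and $a\in\ZZ_3$. Their number $n$ satisfies $3B\le n\le9|E|$. We also introduce the \emph{triples}
\[
\{(v,0),(v,1),(v,2)\}\ \text{ for }v\in V,\qquad
\{(v,a),(v',a),(f,a)\}\ \text{ for }f=vv'\in E,\ a\in\ZZ_3 .
\]
For a vector $x$ indexed by the items, the \emph{residual} of a triple $S$ is $z_S(x)=\sum_{r\in S}x_r-1$.

\begin{lemma}\label{lem:system}
If $G$ is $3$-colourable, then the all-ones vector is the sum of three vectors in $\{0,1\}^n$, each of which has $n/3$ ones and only zero residuals. If $G$ is far from colourable, then every nonnegative integer vector $x$ satisfies $\sum_S|z_S(x)|\ge\gamma n/45$.
\end{lemma}

\begin{proof}
Given a proper colouring, select for each vertex the item of its colour. For each edge, select the item of the colour missing from its endpoints. Every triple then contains exactly one selected item. The three cyclic shifts of the colours give the three vectors.

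Conversely, let $x$ be a nonnegative integer vector. If the triple of $v$ has residual zero, give $v$ the unique colour $a$ with $x_{(v,a)}=1$. Colour the other vertices arbitrarily. If an edge $f$ is monochromatic with colour $a$, then there is a nonzero residual at the triple containing $(f,a)$ or at the triple of an endpoint of $f$. Each triple accounts for at most five edges. So at least $\gamma|E|/5\ge\gamma n/45$ residuals are nonzero integers.
\end{proof}

Each triple meets at most $15$ others. By greedy colouring, we divide the triples into $16$ \emph{classes} of pairwise disjoint triples. Let
\[
q=\lceil B^{2/3}\rceil\le B,
\]
and let $w$ and $h_1,\dots,h_w$ be given by Lemma~\ref{lem:test}. We arrange each class in $\lceil n/q\rceil$ \emph{groups} with $q$ positions each. Positions may be empty, and an empty position has residual zero. Thus each group has a residual vector in $\RR^q$.

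\subsection{The network.}

For a positive integer $R$, let
\[
k=32wR+1,\qquad P=3k,\qquad T=P+k-1 .
\]
The network has vertices $0,1,\dots,k$, and all agents travel from $0$ to $k$. \emph{Layer} $i$ consists of parallel edges from $i-1$ to $i$, all with transit time one. It has one \emph{main edge}, and one edge for each \emph{lane} $\lambda=(g,\pm)$, where $g=1,\dots,\lceil n/q\rceil$. The number of lanes is $\Lambda\le4n/q$.

The even layers are called \emph{tests}. They are divided into $R$ consecutive \emph{rounds} of $16w$ tests. Within a round, each class in turn receives $w$ consecutive tests, numbered $u=1,\dots,w$. In test $u$ of a class, the triple in position $r$ of group $g$ of that class is \emph{sent} to the lane $(g,h_{u,r})$.

There are two kinds of commodities. Each has cost zero on the path described below and infinite cost on all other edges.
\begin{itemize}
\item Each lane has $BP$ agents, which use the edge of this lane in every layer.
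\item Each item has $P/3$ agents. In a test where a triple containing the item is sent to a lane, they use the edge of that lane. In all other layers they use the main edge.
\end{itemize}
The second rule is well defined because the triples of a class are disjoint. Each main edge has capacity $n/3\ge B$. A lane edge has capacity $B$ plus the number of triples sent to it. This is at most $2B$, and it equals $B$ in the odd layers. The capacities are chosen so that
\begin{equation}\label{eq:tight}
\text{number of agents that use }e\ =\ P\,d_e
\end{equation}
for every lane edge, and for the main edge of every odd layer.

\begin{lemma}\label{lem:yes}
The instance has $\Tf=T$. If $G$ is $3$-colourable, then also $\Ti=T$.
\end{lemma}

\begin{proof}
Spread each commodity evenly over the starting times $0,\dots,P-1$, and let it travel without waiting. This is a flow with horizon $T$. By \eqref{eq:tight}, some flow must enter the first layer at time $P-1$ or later, so no shorter horizon is possible.

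If $G$ is $3$-colourable, let $x^0,x^1,x^2$ be the vectors from Lemma~\ref{lem:system}. At each time $s=0,\dots,P-1$, start $B$ agents of each lane and $x_r^{s\bmod3}$ agents of each item $r$, and let nobody wait. Each triple then contributes exactly one agent per time step to the lane it is sent to. At most $n/3$ agents enter a main edge at a time. Hence this is an integral flow with horizon $T$.
\end{proof}

\begin{lemma}\label{lem:no}
If $G$ is far from colourable and there is an integral flow with horizon $T+D$, where $D\ge0$ is an integer, then $D\ge\gamma R/3600$.
\end{lemma}

\begin{proof}
We say that an agent that enters layer $i$ at time $t$ crosses it in \emph{wave} $s=t-(i-1)$. The wave of an agent is nondecreasing in $i$, and it lies in $\{0,\dots,P+D-1\}$. Let $x_r(i,s)$ and $\beta_\lambda(i,s)$ be the numbers of agents of item $r$ and of lane $\lambda$ that cross layer $i$ in wave $s$. Let $\sigma_\lambda(i,s)\ge0$ be the unused capacity of the edge of lane $\lambda$ in this layer and wave.

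\emph{Step 1: There is little waiting and little unused capacity.} On an edge that satisfies \eqref{eq:tight}, the average wave of the agents lies between $(P-1)/2$ and $(P-1)/2+D$. We apply this to the layers $1$ and $k$, which are odd. It follows that the $nP/3$ item agents increase their wave by at most $D$ on average, and so do the $BP$ agents of each lane. An agent that changes its wave between two consecutive layers alters two counts by one. Therefore
\begin{equation}\label{eq:waiting}
\sum_{i,s}\|x(i+1,s)-x(i,s)\|_1\le DnP,\qquad
\sum_{\lambda,i,s}|\beta_\lambda(i+1,s)-\beta_\lambda(i,s)|\le2D\Lambda BP .
\end{equation}
By \eqref{eq:tight}, the unused capacity of a lane edge $e$, summed over all waves, is $Dd_e\le2DB$. Since $k\le P$,
\begin{equation}\label{eq:unused}
\sum_{\lambda,i,s}\sigma_\lambda(i,s)\le2D\Lambda BP .
\end{equation}

\emph{Step 2: The test values are small.} Let layer $i$ be a test, with number $u$. Counting the agents on the edge of lane $\lambda$ in the layers $i$ and $i-1$ gives
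\begin{equation}\label{eq:balance}
\begin{aligned}
\sum_{S\text{ sent to }\lambda}z_S(x(i,s))&=B-\beta_\lambda(i,s)-\sigma_\lambda(i,s)\\
&=\beta_\lambda(i-1,s)-\beta_\lambda(i,s)+\sigma_\lambda(i-1,s)-\sigma_\lambda(i,s).
\end{aligned}
\end{equation}
For a group $g$ of the tested class, let $z\in\RR^q$ be its residual vector at $x(i,s)$, and call $|\langle h_u,z\rangle|$ a \emph{test value}. The inner product is the difference of the sums \eqref{eq:balance} for the lanes $(g,+)$ and $(g,-)$. Let $A$ be the sum of the test values over all tests, groups and waves. By \eqref{eq:waiting} and \eqref{eq:unused}, and since $B\le q^{3/2}$,
\begin{equation}\label{eq:A}
A\le4D\Lambda BP\le16DnP\,B/q\le16DnP\sqrt q .
\end{equation}

\emph{Step 3: Each round forces test values or waiting.} Fix a wave $s$ and a round. Let $x^*$ be the vector $x(i,s)$ at the first test of the round. Let $Y^*$ be the total variation of $i\mapsto x(i,s)$ between the first and the last test of the round. Let $A^*$ be the sum of the test values in this round and wave.

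Consider one class. Its triples are disjoint, so the map from $x$ to the residuals of the class does not increase $\ell_1$-distances. We apply Lemma~\ref{lem:test} to the residual vectors of each group at the $w$ tests of the class, and sum over the groups. The total variations add up to at most $Y^*$. Passing from the first test of the class back to $x^*$ costs at most another $Y^*$. Summing over the $16$ classes, and using Lemma~\ref{lem:system}, we get
\[
\frac{\gamma n}{45}\le\sum_S|z_S(x^*)|\le\frac{2A^*}{\sqrt q}+48Y^* .
\]
We now sum over the $R$ rounds and the first $P$ waves. By \eqref{eq:waiting} and \eqref{eq:A},
\[
\frac{\gamma nRP}{45}\le32DnP+48DnP ,
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R=T_0$. Then $T\ge T_0$, and $T$ does not depend on the graph. Since
\[
T=128wR+3\le131\kappa qR\le262\kappa B^{2/3}R,
\]
Lemma~\ref{lem:no} gives $\Ti\ge(1+cB^{-2/3})T$ for every graph that is far from colourable, where $c=\gamma/(3600\cdot262\kappa)$. The first part follows from Lemma~\ref{lem:yes} by starting with $K_4$. For fixed $B$ and $T_0$, the vectors $h_u$ are fixed, and the instance is constructed from the graph in polynomial time. Thus Lemmas~\ref{lem:yes} and~\ref{lem:no} also give the second part.
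\end{proof}

\begin{remark}
The infinite costs only serve to prescribe the paths. If they are replaced by ones, then Theorem~\ref{thm:lower} holds for the shortest horizons of flows of cost zero. Hence Theorem~\ref{thm:upper} is also sharp for finite costs.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:overflow}, second part]
Let $B=\lceil2\Delta/\epsilon\rceil\le3\Delta/\epsilon$, and take an instance from the first part of Theorem~\ref{thm:lower}, together with a flow with horizon $T$. In each trajectory, replace every entry time $t$ by $\lfloor(1+\epsilon)(t+U)\rfloor$, and average over $U$ uniform on $[0,1)$. This gives a flow with horizon $(1+\epsilon)T+1$ for the capacities $d_e/(1+\epsilon)$.

Since $d_e\ge2\Delta/\epsilon$, we have $d_e/(1+\epsilon)+\Delta\le d_e$. The assumed rounding therefore yields an integral flow for the original capacities, and so
\[
(1+cB^{-2/3})T\le(1+\epsilon)\big((1+\epsilon)T+2\big).
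\]
Letting $T\to\infty$ gives $cB^{-2/3}\le3\epsilon$. Hence $\Delta\ge\epsilon B/3\ge\frac13(c/3)^{3/2}/\sqrt\epsilon$.
\end{proof}

\section{Conclusion.}

We have shown that a dynamic multi-commodity flow with storage in the vertices can be carried out by indivisible agents with a relative delay of order $B^{-2/3}$, plus one time step. This holds however large the network, the horizon and the number of commodities are. The same order is both the integrality gap and the threshold of efficient approximation. In the worst case, solving the fractional problem and rounding it is therefore optimal up to the constant in the delay.

The constants in our proofs are large, and we have not tried to make them practical. Two questions remain open. One is whether the lower bound persists when all edges are open to all commodities and costs are ignored. The other is what the loss is when the storage in the vertices is limited.

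\end{document}
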